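# Sublinear-Time Bellman Updates for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Markov decision processes (MDPs) protect against model error by optimizing over a Wasserstein ball around $N$ sampled transition kernels. With $S$ states and $A$ actions, the Bellman update of Yu et al. (2023) takes time quasi-linear in $NAS$ per state, and it requires the Wasserstein order $p$ to equal the index $q$ of the ground norm. This paper shows that an update need not read most of this input.

We assume that a next state can be drawn from any sampled kernel together with its probability. We also store each reward-plus-value vector in a table that takes $\tilde O(S)$ time to build. If rewards do not depend on the next state, one table serves all states and actions. For every fixed $p=q\in[1,\infty]$, we then compute the update and a greedy policy to additive error $\epsilon$, on payoffs scaled to $[0,1]$, with high probability in expected time $\tilde O(A/\epsilon^2)$. We also compute the update deterministically in time quasi-linear in the number of nonzero probabilities. The smaller of these two bounds is optimal up to logarithmic factors in this access model. For every other fixed pair $p,q\in[1,\infty]$, the expected time is $\tilde O(A/\epsilon^2+1/\epsilon^4)$.

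## 1 Introduction

The transition kernel of an MDP is usually estimated from data, and small estimation errors can lead to poor policies. Distributionally robust MDPs address this by treating the kernel as random, with a law that is only known to lie in an ambiguity set (Xu and Mannor, 2010). A common choice is a Wasserstein ball around the empirical distribution of $N$ sampled kernels (Yang, 2017). Every Bellman update is then a convex program with $NAS$ variables.

Yu et al. (2023) decompose this program by nested bisection. Their main theorem gives the running time $O(h_q(S)NA\log\epsilon_1^{-1}\log\epsilon_2^{-1}+AS)$ for $p=q<\infty$, where $\epsilon_1,\epsilon_2$ are bisection tolerances and $h_q(S)$ is the cost of one subproblem on the simplex. Together with a direct method for $q=\infty$, this gives $\tilde O(NAS)$ time for $q\in\{1,2,\infty\}$. No method that visits every entry can do substantially better.

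An ordinary Bellman update is often much cheaper. It can skip zero probabilities, or estimate each action value from about $\epsilon^{-2}$ sampled transitions. Neither shortcut obviously survives robustness. Nature can move mass to states outside the support of the samples, its response is nonlinear in each sampled kernel, and one budget couples all samples and actions.

We show that both shortcuts remain available. Table 1 summarizes the results, where $\mathrm{nnz}\le NAS$ is the number of nonzero sampled probabilities at the current state.

| Setting | Yu et al. (2023) | This paper |
|---|---|---|
| $p=q$, deterministic, value | $\tilde O(NAS)$ for $q\in\{1,2,\infty\}$ | $\tilde O(\mathrm{nnz})$ for every $q$ |
| $p=q$, randomized, value and policy | not considered | $\tilde O(A/\epsilon^2)$ |
| $p\ne q$, randomized, value and policy | not considered | $\tilde O(A/\epsilon^2+1/\epsilon^4)$ |

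*Table 1: Time per state for fixed exponents. Our bounds assume the access described in Section 3. The tables cost $\tilde O(S)$ for all states together if rewards do not depend on the next state, and $\tilde O(AS)$ per state otherwise.*

We also prove that $\Omega(A\min\{\epsilon^{-2},Nk/\log(2A)\})$ accesses are needed when each sampled distribution has at most $k$ nonzero entries. For $p=q$, this determines the complexity of the update in our access model up to logarithmic factors.

Three observations lead to these bounds. First, once the Lagrange multipliers are fixed, the mass that nature adds to a state does not depend on the sampled kernel, and the mass it removes is at most the sampled probability. The added mass can therefore be read from a shared table, and the removed mass is a bounded expectation. Second, the gain from nature's response is stable under errors in this expectation. A multilevel estimator consequently makes it nearly unbiased at polylogarithmic cost. Third, when $p\ne q$, the actions within one sample interact through only two scalars, which can be found by sampling actions.

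## 2 Related Work

Robust MDPs were developed by Iyengar (2005), Nilim and El Ghaoui (2005), and Wiesemann et al. (2013). Fast updates around a single nominal kernel are known for several ambiguity sets (Ho et al., 2018, 2022, 2026; Kumar et al., 2023). For Wasserstein balls around $N$ kernels, Grand-Clément and Kroer (2021) give a first-order method for several pairs $(p,q)$. Each of its iterations processes all $NAS$ entries of a state. The closest work is Yu et al. (2023), whose decomposition by actions and bisection scheme we reuse in the deterministic algorithm.

Sampling in ordinary value iteration goes back at least to Kearns and Singh (1999). Robust counterparts include sample complexity bounds for $L_q$ balls (Clavier et al., 2023) and robust Q-learning (Liu et al., 2022). These concern a single nominal kernel. Our problem has a second layer of averaging, over kernels that share a transport budget.

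Several tools are borrowed. Randomized multilevel estimation is due to Giles (2008) and Blanchet and Glynn (2015), and was applied to distributional robustness by Levy et al. (2020) and Liu et al. (2022). Exponential weights with sampled, clipped payoffs follows Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012). Our table is a one-dimensional multipole expansion (Greengard and Rokhlin, 1987), and Duchi et al. (2008) use a search tree for a related sparse Euclidean projection. Access to samples together with their probabilities is studied by Canonne and Rubinfeld (2014). The lower bound uses the usual change of measure for bandits (Mannor and Tsitsiklis, 2004).

## 3 Preliminaries

**The Bellman update.** Fix a state $s$, a value vector $v$, and a discount factor $\lambda$. Let $b_a=r_{sa}+\lambda v\in\mathbb R^S$. We shift and scale so that rewards and values are nonnegative and $b_a\in[0,1]^S$. Sample $i\in[N]$ specifies a distribution $\hat P^i_a\in\Delta_S$ for each action $a$. We call the pair $(b_a,\hat P^i_a)$ a *row*. Nature replaces $\hat P^i_a$ by $\hat P^i_a-z^i_a$, where

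$$z_a^i\in Z^i_a=\Big\{z\in\mathbb R^S:\ \sum_jz_j=0,\ z\le \hat P^i_a\Big\}.$$

Write $z^i=(z^i_a)_a\in\mathbb R^{AS}$. For the Wasserstein ball of order $p$, ground norm $L_q$, and radius $\theta$, the update is $T=\max_{\pi\in\Delta_A}J(\pi)$, where

$$J(\pi)=\min\Big\{\frac1N\sum_{i,a}\pi_a\,b_a^\top(\hat P^i_a-z^i_a):\ z^i_a\in Z^i_a,\ \Big(\frac1N\sum_i\|z^i\|_q^p\Big)^{1/p}\le\theta\Big\}.\tag{1}$$

For $p=\infty$ the power mean is a maximum. This finite form is standard (Grand-Clément and Kroer, 2021, Section 2.1). The case $p=q$ is the problem of Yu et al. (2023).

**Conventions.** Real arithmetic, powers, exponentials, and uniform random numbers have unit cost. The exponents $p,q$ are fixed, and constants may depend on them. The target error and failure probability are $\epsilon,\delta\in(0,1/2)$. The notation $\tilde O$ hides powers of $\log(NAS/(\epsilon\delta))$.

Intermediate results use a tolerance $\eta\in(0,1/2)$, and in them $\tilde O$ hides powers of $\Lambda=\log(NAS/(\eta\delta))$. A positive number is *moderate* if it and its reciprocal are at most a fixed power of $NAS/\eta$.

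**Access to the kernels.** For any $(i,a)$, we can list the nonzero entries of $\hat P^i_a$. We can also draw $j\sim\hat P^i_a$ together with $\hat P^i_{aj}$ in constant time. The alias method provides this after one linear-time pass (Vose, 1991), which is independent of $v$ and $\theta$.

**Access to the payoffs.** A *table* for $u\in[0,1]^S$ returns any coordinate of $u$, the number $\min_ju_j$, and the power sums

$$W_\beta(\tau)=\sum_j(\tau-u_j)_+^\beta\qquad(\tau\le1)$$

to additive error $\zeta$, for fixed exponents $\beta>0$.

**Proposition 3.1.** *A table can be built in time $O(S\log^2(S/\zeta))$. A query, or a change to one coordinate of $u$, takes time $O(\log^2(S/\zeta))$.*

We assume a table for each $b_a$, with $\zeta$ a sufficiently high fixed power of $\epsilon\delta/(NAS)$. If rewards do not depend on the next state, then $b_a$ is a translate of $\lambda v$. The table for $\lambda v$ then answers the queries of every state and action.

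## 4 A Sampling Framework for the Bellman Update

### 4.1 Pricing the budget

Moving $\theta$ to the nearest point of $[\eta/S,2A]$ changes each $J(\pi)$ by at most $\eta$. Indeed, nature gains at most $S\theta$, and the budget is redundant when $\theta\ge2A$. We assume from now on that $\theta$ lies in this interval.

For $p<\infty$ and a multiplier $\kappa\ge0$, let $\Psi(x)=\kappa(x/\theta)^p$. For $p=\infty$, let $\Psi$ be $0$ on $[0,\theta]$ and $+\infty$ beyond it. Define

$$\phi_i(\pi)=\min_{z_a\in Z^i_a}\Big[\sum_a\pi_ab_a^\top(\hat P^i_a-z_a)+\Psi(\|z\|_q)\Big],\qquad \phi=\frac1N\sum_i\phi_i .$$

Each $\phi_i$ is concave and takes values in $[0,1]$. If $p=\infty$, then $J=\phi$.

**Proposition 4.1.** *Let $p<\infty$ and $H(\kappa)=\max_\pi\phi(\pi)-\kappa$. Then $J(\pi)\ge\phi(\pi)-\kappa$ for all $\pi$ and $\kappa$. On $[\eta,1]$, the function $H$ is concave and $(1/\eta)$-Lipschitz, and its maximum lies in $[T-\eta,T]$.*

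### 4.2 Responses and profiles

Consider a row $(b,\hat P)$ with displacement set $Z$. For $q<\infty$, its *response at price* $\sigma>0$ is a maximizer $z$ of

$$b^\top z-\frac\sigma q\|z\|_q^q\qquad(z\in Z).$$

The maximizer is unique for $q>1$, and Section 5.1 fixes a choice for $q=1$. Its *gain* and *cost* are $U=b^\top z$ and $C=(\sigma/q)\|z\|_q^q$. They satisfy $0\le C\le U\le1$.

For $q=\infty$, the *response at radius* $x$ maximizes $b^\top z$ over $Z\cap\{\|z\|_\infty\le x\}$. Its gain is again denoted by $U$.

Now take $K\in\{A,N\}$ rows, indexed by $h$, with moderate weights $\omega\in\Delta_K$. Define

$$f(x)=\max\Big\{\sum_h\omega_hb_h^\top z_h:\ z_h\in Z_h,\ \|(z_h)_h\|_q\le x\Big\}.\tag{2}$$

This function is concave and nondecreasing, satisfies $0\le f(x)\le Sx$, and is constant for $x\ge2K$. In particular, it is $S$-Lipschitz.

For $q<\infty$, the *profile at price* $\mu$ gives row $h$ its response at price $\mu/\omega_h$. For $q=\infty$, the *profile at radius* $x$ gives every row its response at radius $x$. The *totals* of a profile are $\bar U=\sum_h\omega_hU_h$ and, for $q<\infty$, $\bar C=\sum_h\omega_hC_h$. Given $\omega$, a profile is described by one number, so its displacements are never written out.

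**Proposition 4.2.** *Suppose that totals can be estimated within a known error $e\ge\eta$. For any $x\in[0,2K]$, we can use $O(\log\eta^{-1})$ such estimates, at moderate prices or radii, to find*

1. *an estimate of $f(x)$ with error $O(e)$, and*
2. *a feasible point of (2) with objective at least $f(x)-3e$, which is either zero or a convex combination of at most two profiles.*

### 4.3 Algorithm and complexity

Theorem 5.4 below gives nearly unbiased estimates of the gain and cost of one response in expected time $\tilde O(1)$. Averaging $\tilde O(\eta^{-2})$ of them, with $h$ drawn from $\omega$, estimates the totals of a profile within $\tilde O(\eta)$. Algorithm 1 uses both kinds of estimates.

**Algorithm 1: Maximize $\phi$.** The input is $\kappa\in[\eta,1]$ if $p<\infty$. Set $n=\lceil c\Lambda/\eta^2\rceil$ for a large constant $c$, and let $\pi_1$ be uniform. For $t=1,\dots,n$, do the following.

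1. Draw $i_t$ uniformly from $[N]$. Use its $A$ rows, with weights $\omega_a=(1-\eta)\pi_{t,a}+\eta/A$.
2. Choose a displacement $z_t$ and a penalty $\psi_t$.
   - If $p=q<\infty$, take the profile at price $q\kappa/\theta^q$, and let $\psi_t=\bar C$. Let $\hat\psi_t$ be the $\omega$-average of one cost estimate per action.
   - If $p=q=\infty$, take the profile at radius $\theta$, and set $\psi_t=\hat\psi_t=0$.
   - If $p\ne q$, approximately maximize $f(x)-\Psi(x)$ on $[0,2A]$ by ternary search, or set $x=\theta$ if $p=\infty$. Use Proposition 4.2 with sampled totals to evaluate $f$ and to obtain $z_t$. Set $\psi_t=\hat\psi_t=\Psi(x)$.
3. For each $a$, draw $j\sim\hat P^{i_t}_a$. Let $\hat y_{t,a}$ be $b_{aj}$ minus a fresh estimate of $b_a^\top z_{t,a}$. For a combination of two profiles, use the same combination of two estimates.
4. Set $\pi_{t+1,a}\propto\pi_{t,a}\exp(\eta\hat y_{t,a}/2)$.

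Return $\bar\pi=\frac1n\sum_t\pi_t$ and $\hat\phi=\frac1n\sum_t(\pi_t^\top\hat y_t+\hat\psi_t)$.

**Proposition 4.3.** *With probability at least $1-\delta$, both $\hat\phi$ and $\phi(\bar\pi)$ are within $\tilde O(\eta)$ of $\max_\pi\phi(\pi)$. The expected time is $\tilde O(A/\eta^2)$ if $p=q$, and $\tilde O(A/\eta^2+1/\eta^4)$ otherwise.*

A search over $\kappa$ now gives the main result.

**Theorem 4.4.** *Fix $p,q\in[1,\infty]$. Assume the normalization, kernel access, and tables of Section 3. The following hold for every $\theta\ge0$.*

1. *A randomized algorithm returns $\hat T$ and $\pi\in\Delta_A$ such that, with probability at least $1-\delta$,*
$$|\hat T-T|\le\epsilon\qquad\text{and}\qquad J(\pi)\ge T-\epsilon .$$
*Its expected time is $\tilde O(A/\epsilon^2)$ if $p=q$, and $\tilde O(A/\epsilon^2+1/\epsilon^4)$ otherwise.*
2. *If $p=q$, a deterministic algorithm returns $\hat T$ with $|\hat T-T|\le\epsilon$ in time $\tilde O(\mathrm{nnz})$.*

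The probability guarantee applies to each call, with fresh randomness. The sampled kernels remain in memory and are not compressed.

**Corollary 4.4.1.** *Let $p=q$, and let the rewards lie in $[0,1]$ and be independent of the next state. Given kernel access, the fixed point of the Bellman operator can be computed to error $\epsilon$ in the maximum norm, with probability at least $1-\delta$, in expected time $\tilde O(SA(1-\lambda)^{-5}\epsilon^{-2})$. Here $\tilde O$ also hides powers of $\log(1/(1-\lambda))$.*

In comparison, the dense input has $NAS^2$ entries.

## 5 Estimating the Response of One Row

Fix a row $(b,\hat P)$. Call a sum $\sum_jg_j$ *dominated* if $0\le g_j\le\hat P_j$ and $g_j$ can be computed in constant time from $b_j$, $\hat P_j$, and known parameters. A dominated sum can be computed exactly from the support of $\hat P$. It can also be estimated by averaging $g_j/\hat P_j$ over $n$ draws, with mean squared error at most $1/n$. We express every response through dominated sums and table queries.

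### 5.1 The $L_1$ norm

**Proposition 5.1.** *Let $q=1$, $b_{\min}=\min_jb_j$, and $G=\{j:b_j-b_{\min}>2\sigma\}$. Moving all mass from $G$ to a minimizer of $b$ is a response at price $\sigma$. Its gain and cost are the dominated sums*

$$U=\sum_{j\in G}\hat P_j(b_j-b_{\min}),\qquad C=2\sigma\sum_{j\in G}\hat P_j .$$

### 5.2 The $L_q$ norm for $1<q<\infty$

Let $\beta=1/(q-1)$. For $\tau\in[0,1]$, put

$$z_j(\tau)=\min\big\{\hat P_j,\ \operatorname{sgn}(b_j-\tau)(|b_j-\tau|/\sigma)^\beta\big\},$$

and write $z_j^+$ for its positive part. Define

$$\begin{aligned}
D(\tau)&=\sum_jz_j^+-\sigma^{-\beta}W_\beta(\tau),\\
\mathcal U(\tau)&=\sum_j(b_j-\tau)z_j^++\sigma^{-\beta}W_{\beta+1}(\tau),\\
\mathcal C(\tau)&=\sum_j\frac\sigma q(z_j^+)^q+\frac{\sigma^{-\beta}}qW_{\beta+1}(\tau).
\end{aligned}\tag{3}$$

**Proposition 5.2.** *The three sums in (3) are dominated. The function $D$ is continuous and nonincreasing, with $D(0)\ge0\ge D(1)$. For every $\tau\in[0,1]$,*

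$$|\mathcal U(\tau)-U|\le2|D(\tau)|,\qquad|\mathcal C(\tau)-C|\le|D(\tau)|.\tag{4}$$

The constants in (4) do not depend on $S$, $\sigma$, or the smallest probability. This stability is what makes sampling effective.

### 5.3 The $L_\infty$ norm

**Proposition 5.3.** *For $q=\infty$, the gain at radius $x$ is*

$$U=\min_{\tau\in[0,1]}\Big[\sum_j\min\{\hat P_j,x\}(b_j-\tau)_++xW_1(\tau)\Big].\tag{5}$$

*The sum is dominated, and the objective is convex and $(1+xS)$-Lipschitz in $\tau$.*

### 5.4 Nearly unbiased estimates

**Theorem 5.4.** *Let $Y$ be the gain or cost of a response at a moderate price or radius.*

1. *We can compute $Y$ deterministically to error $\tilde O(\eta)$ in time $\tilde O(|\operatorname{supp}\hat P|)$.*
2. *In expected time $\tilde O(1)$, we can generate a random variable $\hat Y$ with*
$$|\mathbb E\hat Y-Y|=\tilde O(\eta),\qquad\mathbb E\hat Y^2=\tilde O(1),\qquad|\hat Y|\le1/\eta .$$

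## 6 Optimality

**Theorem 6.1.** *Fix any $p,q$, and let $S\ge2k$ and $\epsilon\le1/32$. Consider an algorithm that knows all $b_a$ and $\theta$. It accesses a sampled distribution only by drawing from it, reading a specified entry, or reading one item of its ordered list of nonzero entries.*

*Suppose it estimates $T$ within $\epsilon$, with probability at least $9/10$, whenever every sampled distribution has at most $k$ nonzero entries. Then on some such instance its expected number of accesses is*

$$\Omega\Big(A\min\Big\{\frac1{\epsilon^2},\ \frac{Nk}{\log(2A)}\Big\}\Big).$$

*This holds already for $\theta=0$ and identical vectors $b_a$.*

Since $\mathrm{nnz}\le NAk$, the complexity for $p=q$ is $A\min\{\epsilon^{-2},Nk\}$ up to logarithmic factors. In this model, the robust update therefore has the same worst-case cost as the non-robust one. For $p\ne q$, Theorem 4.4 is optimal up to logarithmic factors when $A\ge\epsilon^{-2}$ and $Nk\ge\epsilon^{-2}$. The lower bound does not cover algorithms that precompute other summaries of the kernels.

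## 7 Conclusion

Given sampling access to the kernels and tables for the payoffs, a Wasserstein distributionally robust Bellman update can be approximated in time that depends only logarithmically on the numbers of samples and states. This holds for every fixed order and $L_q$ ground norm.

Some limitations remain. For dense kernels and $\epsilon^{-2}\ge NS$, our bounds do not improve on $\tilde O(NAS)$. We do not know whether the term $\epsilon^{-4}$ is needed when $p\ne q$. The results are theoretical, and we have not optimized the logarithmic factors.

## A Appendix: Proofs

We use two standard facts throughout.

**Lemma A.1 (inexact ternary search).** *Let $F$ be convex and $M$-Lipschitz on an interval of length at most $M$, where $M\ge2$. Suppose every evaluation has error at most $e$, which need not be known. Then $O(\log(M/\eta))$ evaluations give a point whose true and estimated values are within $O(e\log(M/\eta)+\eta)$ of $\min F$.*

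*Proof.* Evaluate the two trisection points $u<u'$. If the estimate at $u$ is no larger, discard the third to the right of $u'$. The other case is symmetric. We have $F(u')-F(u)\ge-2e$, so convexity gives $F(y)\ge F(u')-2e$ at every discarded $y$. Each step thus raises the minimum over the retained interval by at most $2e$. Stop when the length is at most $\eta/M$, and evaluate any remaining point. □

**Lemma A.2 (concentration).** *Let $X_1,\dots,X_n$ be adapted to a filtration, with $|X_t|\le2/\eta$ and conditional second moments at most $V$, where $V\ge1$. With probability at least $1-2e^{-n\eta^2/6}$, their average is within $V\eta$ of the average of their conditional means.*

*Proof.* The centered increments are bounded by $B=4/\eta$, and their total conditional variance is at most $nV$. The inequality of Freedman (1975) bounds the probability of a deviation $u$ in their sum by $2\exp(-u^2/(2nV+2Bu/3))$. Take $u=nV\eta$. □

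### A.1 Proofs of results in Section 3

*Proof of Proposition 3.1.* Store the dyadic subintervals of $[0,1]$ that contain a coordinate of $u$ in a binary tree of depth $L$. A node $I$ with center $m$ stores the moments $\sum_{u_j\in I}(u_j-m)^l$ for $l=0,\dots,d$. Inserting or changing a coordinate takes $O(Ld)$ time. An array and a heap provide the coordinates and their minimum.

To evaluate $W_\beta(\tau)$, descend from the root and apply the first rule that fits.

- If the left endpoint of $I$ is at least $\tau$, return zero.
- If $\tau-m\ge|I|$, use the moments to sum the terms $l\le d$ of
$$(\tau-u_j)^\beta=\sum_{l\ge0}\binom\beta l(-1)^l(\tau-m)^{\beta-l}(u_j-m)^l .$$
- If $I$ has depth $L$, return zero.
- Otherwise, add the results from its children.

In the second rule, $|u_j-m|/(\tau-m)\le1/2$ and $\tau-m\le1$. The binomial coefficients are bounded for fixed $\beta>0$, so the error is $O(2^{-d})$ per coordinate. In the third rule, every omitted term is at most $2^{(1-L)\beta}$.

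A node is expanded only if $m-|I|/2<\tau<m+|I|$, which holds for at most two nodes per level. A query therefore takes $O(Ld)$ time. Choose $L$ and $d$ to be sufficiently large multiples of $\log(S/\zeta)$. □

### A.2 Proofs of results in Section 4

These proofs use Theorem 5.4, which is proved independently in Appendix A.3.

*Proof of Proposition 4.1.* Write the budget as $\frac1N\sum_i(\|z^i\|_q/\theta)^p\le1$. It is strictly satisfied by $z=0$. Lagrangian duality gives $J(\pi)=\max_{\kappa\ge0}[\phi(\pi)-\kappa]$, and hence $T=\max_{\kappa\ge0}H(\kappa)$.

The function $\phi$ is a minimum of functions affine in $(\pi,\kappa)$. Thus $H(\kappa)+\kappa$ is concave. It is also nondecreasing and takes values in $[0,1]$. It follows that $H$ has a maximizer in $[0,1]$, and that raising this maximizer to at least $\eta$ loses at most $\eta$. On $[\eta,1]$, the slopes of $H(\kappa)+\kappa$ lie in $[0,1/\eta]$, which gives the Lipschitz bound. □

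*Proof of Proposition 4.2.* If $x<\eta/S$, return zero, since $f(x)\le\eta$. Otherwise, if $q=\infty$, the profile at radius $x$ is optimal, and one estimate suffices.

Let $q<\infty$ and $\rho=x^q/q$. The profile $z$ at price $\mu$ maximizes $\sum_h\omega_hb_h^\top z_h-(\mu/q)\|z\|_q^q$. Therefore

$$\bar C=\frac\mu q\|z\|_q^q,\qquad\bar U-\bar C\ge f(x)-\mu\rho .\tag{6}$$

Add $e$ to the estimate of $\bar C$ and clip the result to $[0,1]$. This gives $C^\sharp\in[\bar C,\bar C+2e]$. Put $R=C^\sharp/\mu$, so that $R\ge\|z\|_q^q/q$. Say that $\mu$ *passes* if $R\le\rho$. The profile of a passing price is feasible, and $\mu=1/\rho$ always passes.

If $\mu=\eta/\rho$ passes, return its profile. By (6), its objective is at least $f(x)-\eta$.

Otherwise, bisection finds a failing price $\mu_-$ and a passing price $\mu_+$ with $0<\mu_+-\mu_-\le\eta/\rho$. This takes $O(\log\eta^{-1})$ steps and does not require the estimates to be monotone. Choose $w\in[0,1]$ with $wR_-+(1-w)R_+=\rho$. The corresponding combination of the two profiles is feasible by convexity of $\|\cdot\|_q^q$.

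By (6), $\bar U_\pm\ge f(x)-2e+\mu_\pm(R_\pm-\rho)$. Hence

$$w\bar U_-+(1-w)\bar U_+\ge f(x)-2e+(\mu_+-\mu_-)(1-w)(R_+-\rho)\ge f(x)-3e,$$

where we used $R_+\ge0$ and $e\ge\eta$. The objective of a feasible point is at most $f(x)$, so estimating it also estimates $f(x)$ within $O(e)$. All prices are moderate because $x\in[\eta/S,2K]$ and the weights are moderate. □

*Proof of Proposition 4.3.* Let $y_{t,a}=b_a^\top(\hat P^{i_t}_a-z_{t,a})\in[0,1]$. We apply Lemma A.2 at most $(A/\eta)^{O(1)}\,\tilde O(1)$ times, always with at least $c\Lambda/\eta^2$ terms. For large $c$, all its conclusions hold together with probability at least $1-\delta$. We work on this event.

**Step 1: nature's responses.** We claim that, in every round,

$$\phi_{i_t}(\pi)\le\pi^\top y_t+\psi_t\quad\text{for all }\pi,\qquad\pi_t^\top y_t+\psi_t\le\phi_{i_t}(\pi_t)+\tilde O(\eta).\tag{7}$$

If $p=q$, the chosen profile attains the minimum defining $\phi_{i_t}(\omega)$, and $\psi_t=\Psi(\|z_t\|_q)$.

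If $p\ne q$, then

$$\phi_{i_t}(\omega)=\sum_a\omega_ab_a^\top\hat P^{i_t}_a-\max_{0\le x\le2A}[f(x)-\Psi(x)].$$

Each total is estimated by averaging $c\Lambda/\eta^2$ independent estimates from Theorem 5.4, with the action drawn from $\omega$. By Lemma A.2 its error is $\tilde O(\eta)$. For $p<\infty$, the function $f-\Psi$ is concave with a moderate Lipschitz bound, so Lemma A.1 applies. For $p=\infty$, the choice $x=\theta$ is optimal. In both cases, Proposition 4.2 gives

$$\|z_t\|_q\le x,\qquad\omega^\top y_t+\psi_t\le\phi_{i_t}(\omega)+\tilde O(\eta).$$

In all cases $\psi_t\ge\Psi(\|z_t\|_q)$, which proves the first part of (7). The second follows because $\|\omega-\pi_t\|_1\le2\eta$ and all payoffs lie in $[0,1]$.

**Step 2: regret.** Condition on the history up to the choice of $z_t$. By Theorem 5.4, $\hat y_{t,a}$ has mean $y_{t,a}\pm\tilde O(\eta)$, second moment $\tilde O(1)$, and absolute value at most $2/\eta$. This holds whether or not the search in Step 1 was accurate, since $z_t$ is always zero or a convex combination of profiles.

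Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to the sum of the unnormalized weights. For every action $a$, this yields

$$\frac1n\sum_t\hat y_{t,a}\le\frac1n\sum_t\pi_t^\top\hat y_t+\frac{2\log A}{\eta n}+\frac1n\sum_tQ_t,\qquad Q_t=\frac\eta2\sum_{a'}\pi_{t,a'}\hat y_{t,a'}^2 .$$

The variable $Q_t$ lies in $[0,2/\eta]$ and has conditional mean $\tilde O(\eta)$. Its conditional second moment is therefore $\tilde O(1)$. Apply Lemma A.2 to $Q_t$, to $\pi_t^\top\hat y_t$, and to each $\hat y_{t,a}$. We obtain

$$\max_a\frac1n\sum_ty_{t,a}\le\frac1n\sum_t\pi_t^\top y_t+\tilde O(\eta).\tag{8}$$

When $p=q<\infty$, apply the lemma also to $\hat\psi_t$. In the other cases $\hat\psi_t=\psi_t$. Thus $\hat\phi$ is within $\tilde O(\eta)$ of $\frac1n\sum_t(\pi_t^\top y_t+\psi_t)$.

**Step 3: optimality.** Let $\pi^\star$ maximize $\phi$. The index $i_t$ is uniform given the past, so Lemma A.2 applies to $\phi_{i_t}(\pi^\star)$ and $\phi_{i_t}(\pi_t)$. Write $\lesssim$ for inequality up to an additive $\tilde O(\eta)$. By (7), (8), and concavity,

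$$\begin{aligned}
\phi(\pi^\star)&\lesssim\frac1n\sum_t\phi_{i_t}(\pi^\star)\le\frac1n\sum_t\big(\pi^{\star\top}y_t+\psi_t\big)\lesssim\frac1n\sum_t\big(\pi_t^\top y_t+\psi_t\big)\\
&\lesssim\frac1n\sum_t\phi_{i_t}(\pi_t)\lesssim\frac1n\sum_t\phi(\pi_t)\le\phi(\bar\pi)\le\phi(\pi^\star).
\end{aligned}$$

This proves both accuracy claims.

**Step 4: time.** Apart from the search for $p\ne q$, a round takes expected time $\tilde O(A)$, including the preparation for sampling from $\omega$. The search uses $\tilde O(1)$ totals, each in expected time $\tilde O(\eta^{-2})$. There are $\tilde O(\eta^{-2})$ rounds. □

*Proof of Theorem 4.4.* We prove both parts with error $\tilde O(\eta)$. Taking $\eta$ to be $\epsilon$ divided by a sufficiently large constant and a sufficiently high power of $\log(NAS/(\epsilon\delta))$ then gives the theorem.

**Part 1.** For $p=\infty$, we have $J=\phi$, and Proposition 4.3 is the claim.

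For $p<\infty$, apply Lemma A.1 to $-H$ on $[\eta,1]$, evaluating $H(\kappa)$ as $\hat\phi-\kappa$ by Algorithm 1. There are $O(\Lambda)$ calls, and we divide the failure probability among them. By Proposition 4.1, the final multiplier $\hat\kappa$ satisfies $T-\tilde O(\eta)\le H(\hat\kappa)\le T$. The call at $\hat\kappa$ therefore estimates $T$ within $\tilde O(\eta)$. Its policy satisfies

$$J(\bar\pi)\ge\phi(\bar\pi)-\hat\kappa\ge H(\hat\kappa)-\tilde O(\eta)\ge T-\tilde O(\eta).$$

**Part 2.** Compute $c_a=\frac1N\sum_ib_a^\top\hat P^i_a$ in time $O(\mathrm{nnz})$. Let $f_a$ be the function (2) for the $N$ rows of action $a$, with weights $1/N$. Since $p=q$, the minimax theorem gives the decomposition of Yu et al. (2023):

$$T=\min\Big\{\max_a[c_a-f_a(x_a)]:\ x\ge0,\ \|x\|_q\le N^{1/q}\theta\Big\}.$$

Here $N^{1/q}=1$ for $q=\infty$. By Theorem 5.4(1) and Proposition 4.2, we can evaluate $f_a$ within $e'=\tilde O(\eta)$ in time $\tilde O(\sum_i|\operatorname{supp}\hat P^i_a|)$.

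Fix a level $\gamma$ and a uniform grid on $[0,2N]$ with moderate spacing at most $\eta/S$. A grid point $x$ passes for action $a$ if the estimate of $c_a-f_a(x)$ is at most $\gamma$.

If $2N$ fails for some action, then $T\ge\gamma-e'$. Otherwise, binary search finds for each $a$ a passing point $\hat x_a$ that is zero or has a failing left neighbor. There are two cases.

- If $\|\hat x\|_q\le N^{1/q}\theta$, then $T\le\gamma+e'$.
- Otherwise, every feasible $x$ has $x_a<\hat x_a$ for some $a$. Since $f_a$ is nondecreasing and $S$-Lipschitz, the failing neighbor gives $c_a-f_a(x_a)\ge\gamma-e'-\eta$. Thus $T\ge\gamma-e'-\eta$.

Bisection on $\gamma\in[0,1]$ now finds $T$ within $\tilde O(\eta)$, using $\tilde O(1)$ evaluations of each $f_a$. □

*Proof of Corollary 4.4.1.* Run value iteration from zero, clipping each iterate to $[0,1/(1-\lambda)]^S$. In each sweep, scale the payoffs by $1-\lambda$, build one table, and apply Theorem 4.4(1) at every state with accuracy $\epsilon(1-\lambda)^2/2$. Divide $\delta$ among all calls.

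The unscaled error per sweep is at most $\epsilon(1-\lambda)/2$. The Bellman operator is a $\lambda$-contraction, so the accumulated error is at most $\epsilon/2$. After $\tilde O(1/(1-\lambda))$ sweeps, the initial error is also at most $\epsilon/2$. Each sweep takes expected time $\tilde O(SA(1-\lambda)^{-4}\epsilon^{-2})$. □

### A.3 Proofs of results in Section 5

*Proof of Proposition 5.1.* Every $z\in Z$ has equal total positive and negative parts. Therefore

$$b^\top z-\sigma\|z\|_1\le\sum_jz_j^+(b_j-b_{\min}-2\sigma)\le\sum_{j\in G}\hat P_j(b_j-b_{\min}-2\sigma).$$

The stated displacement attains equality. Both sums in the statement are dominated because $2\sigma<b_j-b_{\min}\le1$ on $G$. □

*Proof of Proposition 5.2.* The number $z_j(\tau)$ maximizes $(b_j-\tau)u-\sigma|u|^q/q$ over $u\le\hat P_j$. It is continuous and nonincreasing in $\tau$, and it satisfies

$$\sigma|z_j(\tau)|^{q-1}\le|b_j-\tau|\le1.\tag{9}$$

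Together with $0\le z_j^+\le\hat P_j$, this shows that the three sums are dominated.

The negative part of $z_j(\tau)$ is $((\tau-b_j)_+/\sigma)^\beta$, regardless of $\hat P_j$. Since $\beta q=\beta+1$, the definitions in (3) become

$$D(\tau)=\sum_jz_j(\tau),\qquad\mathcal U(\tau)=b^\top z(\tau)-\tau D(\tau),\qquad\mathcal C(\tau)=\frac\sigma q\|z(\tau)\|_q^q .$$

As $b\in[0,1]^S$, we have $D(0)\ge0\ge D(1)$. Let $\tau^\star$ be a zero of $D$. Then $z(\tau^\star)$ belongs to $Z$ and maximizes the Lagrangian, so it is the response.

All coordinates move in the same direction as $\tau$ changes. Hence

$$\|z(\tau)-z(\tau^\star)\|_1=|D(\tau)|.$$

This gives the first bound in (4). By (9), the derivative of $\sigma|u|^q/q$ has absolute value at most one between $z_j(\tau)$ and $z_j(\tau^\star)$. This gives the second bound. □

*Proof of Proposition 5.3.* The constraints are $\sum_jz_j=0$ and $-x\le z_j\le\min\{\hat P_j,x\}$. Dualizing the equality gives (5) with $\tau\in\mathbb R$. The objective is nonincreasing for $\tau\le0$ and nondecreasing for $\tau\ge1$, so we may restrict $\tau$ to $[0,1]$. The remaining claims follow term by term. □

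*Proof of Theorem 5.4.* We first describe a procedure that makes $O(\Lambda)$ evaluations, each consisting of a dominated sum and a table query. If $e$ is the largest error among these evaluations, its output has error $O(\Lambda e+\eta)$.

For $q=1$, evaluate the formula in Proposition 5.1. For $q=\infty$, apply Lemma A.1 to (5).

For $1<q<\infty$, bisect $[0,1]$ according to the sign of the estimate of $D$. The endpoints always satisfy $D(\tau_-)\ge-e$ and $D(\tau_+)\le e$. Moreover,

$$|D(\tau)-D(\tau')|=O\big(S\sigma^{-\beta}|\tau-\tau'|^{\min\{\beta,1\}}\big).$$

Since $\sigma$ is moderate, $O(\Lambda)$ steps give $|D(\tau_-)|\le e+\eta$. Evaluate $\mathcal U(\tau_-)$ or $\mathcal C(\tau_-)$ and apply (4).

In every case, clip the output to $[0,1]$. The factors multiplying the table values are moderate, so our choice of $\zeta$ makes their contribution to $e$ at most $\eta$. Computing the dominated sums exactly proves part 1.

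For part 2, estimate each dominated sum from $n$ fresh draws, and call the output $Y_n$. Given the past, each sampled sum has mean squared error at most $1/n$. Bounding the largest squared error by the sum of the squared errors gives $\mathbb Ee^2=O(\Lambda(1/n+\eta^2))$. Thus $Y_n$ takes time $\tilde O(n)$ and satisfies

$$\mathbb E(Y_n-Y)^2=\tilde O(1/n)\qquad\text{for }n\le2\eta^{-2}.\tag{10}$$

Let $L=\lceil\log_2\eta^{-2}\rceil$. Choose $\ell\in\{1,\dots,L\}$ with probability $2^{-\ell}$, and set

$$X=Y_1+2^\ell\big(Y_{2^\ell}-Y_{2^{\ell-1}}\big),$$

using three independent runs. With the remaining probability $2^{-L}$, set $X=Y_1$.

The expectation telescopes to $\mathbb EX=\mathbb EY_{2^L}$, which is within $\tilde O(\eta)$ of $Y$ by (10). Also by (10),

$$\mathbb EX^2\le2+2\sum_{\ell=1}^L2^\ell\,\mathbb E\big(Y_{2^\ell}-Y_{2^{\ell-1}}\big)^2=\tilde O(1).$$

The expected time is $\tilde O(1)+\sum_\ell2^{-\ell}\tilde O(2^\ell)=\tilde O(1)$.

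Finally, let $\hat Y$ be $X$ clipped to $[-1/\eta,1/\eta]$. Clipping does not increase the second moment. Since $|X-\hat Y|\le\eta X^2$, it adds bias $\tilde O(\eta)$. □

## B Appendix: Lower Bound for the Bellman Update

*Proof of Theorem 6.1.* Set $\theta=0$. For every action, let $b_{aj}=1$ for even $j$ and $b_{aj}=0$ for odd $j$. Given bits $\xi_{iam}$ for $m\in[k]$, let $\hat P^i_a$ put mass $1/k$ on each state $2m-1+\xi_{iam}$. Each permitted access can be simulated by reading at most one bit. Each action has $n=Nk$ bits, and $T$ is the largest fraction of ones among the actions. Put

$$\Delta=\max\Big\{8\epsilon,\ \sqrt{8\log(20A)/n}\Big\}.$$

Suppose first that $\Delta\le1/4$. Under $\mathbb P_0$, let all bits be independent and fair. Under $\mathbb P_a$, change the mean of the bits of action $a$ to $1/2+\Delta$.

By Hoeffding's inequality and a union bound, under each of these laws all fractions are within $\Delta/4$ of their means with probability at least $9/10$. Since $\epsilon\le\Delta/8$, the algorithm's output exceeds $1/2+\Delta/2$ with probability at most $1/5$ under $\mathbb P_0$, and at least $4/5$ under $\mathbb P_a$.

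By Pinsker's inequality, the relative entropy of its transcript under $\mathbb P_0$ with respect to $\mathbb P_a$ is at least $2(3/5)^2$. Let $t_a$ be the number of distinct bits of action $a$ that are read. By the chain rule, this relative entropy is at most

$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0t_a\le3\Delta^2\,\mathbb E_0t_a .$$

Thus $\mathbb E_0t_a=\Omega(\Delta^{-2})$ for every $a$. Summing over the actions gives the stated bound.

If $\Delta>1/4$, then $n<128\log(20A)$, and it suffices to prove the bound $\Omega(A)$. Compare the instance with all bits zero to the instance in which exactly the bits of action $a$ are one. Their values are $0$ and $1$. To distinguish them, the algorithm must access action $a$ with probability at least $4/5$ on the first instance. Summing over $a$ completes the proof. □
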